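# EXACT CONTROLLABILITY OF WAVE EQUATIONS BY FINITELY MANY IMPULSES

Claude

*Autonomous unpublished manuscript*

Wave equations driven by localised impulsive forces are studied. If a linear conservative wave equation is exactly controllable from a region, then it is exactly controllable, in the same time and in the energy space, by a bounded number of impulses supported in any uniform neighbourhood of that region. All the instants but three can be fixed in advance. Under a spectral condition, satisfied for instance in a box, two free instants are not enough, and every fixed finite set of instants has a reachable space of infinite codimension. The controllability extends to a class of subcritical semilinear equations, near trajectories with controllable linearisation. Necessary conditions for optimal impulses follow when the instants are sufficiently dense and nonresonant.

## 1. Introduction

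An impulse control acts at finitely many instants, which are chosen together with the impulses. Yong and Zhang [15] proved a maximum principle for such controls of semilinear evolution equations with end point constraints. When the end points are fixed and there is no other control, they assume that the states which the linearised system reaches by impulses at the optimal instants form a set of finite codimension. This leaves two questions: whether a given target can be reached by finitely many impulses at all, and whether the assumption holds.

For the wave equation with a force distributed in time, both corresponding questions are answered by the geometric control condition [2, 5, 12]. Much less is known for impulses. Khapalov [11] obtained exact impulse controllability of linear and semilinear hyperbolic equations under a form of Huygens' principle, for suitably chosen subdomains. Approximate controllability of a string was studied in [3]. For time-discrete conservative systems, observability holds after the high frequencies are removed [6]. Small divisors appear when a wave is recovered from snapshots taken on the whole space [8], and when a one-dimensional wave is controlled by point sources [1]. See [14] for the Schrödinger equation.

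The purpose of this paper is to answer both questions for conservative wave equations with impulsive forces, which change the velocity and not the position. Suppose that the linear equation is exactly controllable from a region, and allow impulses in a uniform neighbourhood of it. We show that, on every sufficiently dense finite set of instants, these impulses reach exactly the same states as impulses acting on the whole domain. This space is explicit. Under a condition on the spectrum it always has infinite codimension, so the assumption of [15] fails. Nevertheless, three more instants, chosen according to the target, make every state of finite energy reachable, and under the same spectral condition two do not. Thus three real parameters repair a defect of infinite codimension. In particular, the theorem of Bardos, Lebeau and Rauch holds with finitely many impulses. We then treat semilinear equations near trajectories with controllable linearisation, and derive necessary conditions without finite codimensionality at sufficiently dense nonresonant instants.

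Our approach starts from d'Alembert's identity for the cosine operator. By finite speed of propagation, a wave that is small on a region at one instant is nearly odd in time about that instant on a smaller region. Two such reflections give an approximate period. An argument of Fine and Wilf [7] carries this period along the time interval, and ordinary observability carries it to the whole domain. What remains is a scalar small divisor problem. Here we adapt the averaging and counting arguments of Meisters and Schmidt [13], who proved that a function of mean zero in $L^2$ of the circle is a sum of three differences $g(\cdot+a)-g$, but not always of two. In the semilinear case, the rough part of the target is reached through the free instants and the smoother nonlinear part through fixed nonresonant ones.

## 2. Control problem

We make the following assumptions.

**(H1)** $H$ is a real separable Hilbert space, $L$ is a nonnegative self-adjoint operator on $H$, $\Lambda=L^{1/2}$, and $T>0$.

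**(H2)** $K_0$ and $K$ are closed subspaces of $H$, $r>0$, and
$$\cos(t\Lambda)K_0\subset K,\qquad |t|\le r. \tag{2.1}$$

**(H3)** The equation $y''+Ly=g$ is exactly controllable in time $T$, in the space $\mathcal D(\Lambda)\times H$, by forces $g\in L^1(0,T;K_0)$.

In the main example, $H=L^2(\Omega)$ and $L$ is minus the Dirichlet Laplacian. The space $K_0$ consists of the functions supported in a closed set, and $K$ of those supported within distance $r$ of that set. Then (2.1) is the finite speed of propagation.

For $s\ge0$, let $H^s$ be the domain of $(1+L)^{s/2}$, with norm $|v|_s=|(1+L)^{s/2}v|$, and let $H^{-s}$ be its dual. Put
$$X^s=H^{1+s}\times H^s,\qquad X=X^0,\qquad S(t)=\Lambda^{-1}\sin t\Lambda,\qquad B\xi=(0,\xi).$$
Functions such as $\lambda^{-1}\sin t\lambda$ are extended continuously to $\lambda=0$. The free equation defines a $C_0$-group $e^{At}$ on each $X^s$, and $e^{At}B\xi=(S(t)\xi,\cos(t\Lambda)\xi)$.

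An *impulse control* consists of distinct instants $\tau_1,\dots,\tau_m\in[0,T]$ and vectors $\xi_j$, which belong to $K$ unless we say otherwise and may be zero. We write $\mu=\sum_j\xi_j\delta_{\tau_j}$ and $\|\mu\|=\sum_j|\xi_j|$. In the system
$$y''+Ly=\mu,\qquad (y,y')(0^-)=x_0, \tag{2.2}$$
the position is continuous and the velocity jumps by $\xi_j$ at $\tau_j$. The terminal state is $e^{AT}x_0+\Gamma\mu$, where for impulses and for forces we set
$$\Gamma\mu=\sum_je^{A(T-\tau_j)}B\xi_j,\qquad \Gamma g=\int_0^Te^{A(T-t)}Bg(t)\,dt .$$
For a finite set $E\subset[0,T]$, define
$$\mathcal R_K(E)=\sum_{\tau\in E}e^{A(T-\tau)}BK. \tag{2.3}$$
The space $\mathcal R_H(E)$ is defined in the same way with $H$ in place of $K$.

We call a finite set $E\subset[0,T]$ *fine* if it contains points $t_0<\dots<t_n$, $n\ge1$, with one of the following properties:

(a) $t_0$, $T-t_n$ and all the steps $t_j-t_{j-1}$ are at most $r/2$;

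(b) $t_j=jT/n$ and $T/n\le r$.

Given $\tau_*\in E$, put
$$\rho_E(\lambda)=\Big(\sum_{\tau\in E}\lambda^{-2}\sin^2\big((\tau-\tau_*)\lambda\big)\Big)^{1/2}. \tag{2.4}$$
Another choice of $\tau_*$ gives a comparable function, since $|\sin(u-v)|\le|\sin u|+|\sin v|$. For $z\in X$, let $p_z\in H^1$ be the first component of $e^{A(\tau_*-T)}z$. Let $\nu_p$ be the spectral measure of $\Lambda$ associated with a vector $p$. We agree that $1/0=\infty$.

The main result is the following.

**Theorem 2.1.** (Exact Controllability) *Let (H1)–(H3) hold and let $E$ be fine.*

(i) *We have*
$$\mathcal R_K(E)=\mathcal R_H(E)=\Big\{z\in X\ \Big|\ \int\rho_E^{-2}\,d\nu_{p_z}<\infty\Big\}. \tag{2.5}$$

(ii) *For every $z\in X$ and almost every $\theta\in[0,T]^3$, there is an impulse control $\mu$ with instants $E\cup\{\theta_1,\theta_2,\theta_3\}$ such that $\Gamma\mu=z$. For $\theta$ in a set of measure at least $T^3/2$, one can take $\|\mu\|\le C|z|_X$, with $C$ independent of $z$.*

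*In particular, any two states of (2.2) in $X$ can be joined in time $T$ by at most $\lceil T/r\rceil+4$ impulses from $K$.*

The number three cannot be lowered when the spectrum satisfies the next condition.

**(H4)** For some $a>0$, $\operatorname{dist}(an,\operatorname{spec}\Lambda)\to0$ as the integer $n$ tends to infinity.

**Theorem 2.2.** *Let (H1) and (H4) hold, and let $E\subset[0,T]$ be any finite set. Then $\mathcal R_H(E)$ has infinite algebraic codimension in $X$, and*
$$\bigcup_{\theta\in[0,T]^2}\mathcal R_H(E\cup\{\theta_1,\theta_2\})$$
*is of the first category in $X$.*

We next consider the semilinear system
$$y''+Ly=F(y)+\mu,\qquad (y,y')(0^-)=x_0. \tag{2.6}$$
Let $w_0(t)$ be the first component of $e^{At}x_0$. Let $W(\xi\delta_\tau)$ be the function $t\mapsto S(\max(t-\tau,0))\xi$. We extend $W$ to impulse controls by summation and to forces by integration.

**(H5)** $L$ has compact resolvent, and $Y$ is a Banach space continuously embedded in $C([0,T];H^1)$, such that:

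(i) $w_0\in Y$ for every $x_0\in X$, and $(\tau,\xi)\mapsto W(\xi\delta_\tau)$ is continuous from $[0,T]\times H$ to $Y$;

(ii) for some $\sigma>0$, the map $F\colon Y\to L^1(0,T;H^\sigma)$ is $C^1$;

(iii) $I-WF'(y)$ is invertible on $Y$ for every $y\in Y$.

By (i), $\|W\mu\|_Y\le C\|\mu\|$ and $\|Wg\|_Y\le C\|g\|_{L^1(0,T;H)}$. Condition (iii) says that the linearised equation is well posed. We say that $\mu$ *steers $x_0$ to $x_1$ along* $y\in Y$ if
$$y=w_0+W\mu+WF(y),\qquad x_1=e^{AT}x_0+\Gamma\mu+\Gamma F(y). \tag{2.7}$$
The same definition applies to a force.

**Theorem 2.3.** *Let (H1)–(H3) and (H5) hold. Let $\bar g\in L^1(0,T;K)$ steer $x_0$ to $x_1$ along $\bar y$. Suppose that the equation $v''+Lv=F'(\bar y)v+g$ reaches every point of $X$ from zero in time $T$ with $g\in L^1(0,T;K)$. Then, for each $\varepsilon>0$, there are a finite set $E$ and a neighbourhood $U$ of $x_1$ in $X$ with the following property. The state $x_0$ is steered to any point of $U$ by an impulse control $\mu$ whose instants are those of $E$ and at most three more, along a trajectory $y$, with*
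$$\|y-\bar y\|_Y<\varepsilon,\qquad \|\mu\|<\|\bar g\|_{L^1}+\varepsilon. \tag{2.8}$$

Finally, let $J_0\colon Y\to\mathbb R$ be $C^1$, and let $\ell\colon[0,T]\times K\to\mathbb R$ be $C^1$ in its second variable. Fix $x_0,x_1\in X$ and a finite, possibly empty, set $E_0\subset[0,T]$ of compulsory instants.

PROBLEM CI: Minimise
$$J(y,\mu)=J_0(y)+\sum_j\ell(\tau_j,\xi_j)$$
over the pairs $(y,\mu)$ that satisfy (2.7) and whose instants include $E_0$.

We call $E$ *$s$-nonresonant* if, for some $c>0$,
$$\rho_E(\lambda)\ge c(1+\lambda)^{-1-s},\qquad\lambda\in\operatorname{spec}\Lambda. \tag{2.9}$$
For every $s>0$, fine $s$-nonresonant sets exist by Lemma 4.1 below. Both properties pass to larger finite sets. For $q\in Y^*$, define the bounded weakly continuous function $W^*q\colon[0,T]\to H$ by $\langle W^*q(t),\xi\rangle=q(W(\xi\delta_t))$.

**Theorem 2.4.** (Necessary Conditions) *Let (H1)–(H3) and (H5) hold. Let $(\bar y,\bar\mu)$ solve Problem CI, with $\bar\mu=\sum_{j=1}^m\bar\xi_j\delta_{\bar\tau_j}$. Suppose that $\{\bar\tau_1,\dots,\bar\tau_m\}$ is fine and $s$-nonresonant for some $0\le s<\sigma$; this is automatic if $E_0$ has these properties. Then there are a solution $\varphi\in C(\mathbb R;H^{-s})\cap C^1(\mathbb R;H^{-1-s})$ of the free equation and a pair $(\psi^0,\psi)\ne0$, with $\psi^0\le0$ and $\psi\colon[0,T]\to H^{-s}$ weakly continuous, such that*
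$$\psi=\varphi+W^*\big[F'(\bar y)^*\psi+\psi^0J_0'(\bar y)\big]. \tag{2.10}$$
*Moreover, $\psi(\bar\tau_j)\in H$ and*
$$\langle\psi(\bar\tau_j)+\psi^0\ell_\xi(\bar\tau_j,\bar\xi_j),\xi\rangle=0,\qquad\forall\xi\in K,\ 1\le j\le m. \tag{2.11}$$

Equation (2.10) is the integral form of the adjoint equation $\psi''+L\psi=F'(\bar y)^*\psi+\psi^0J_0'(\bar y)$.

REMARK 2.5. Theorem 2.1 has a converse. Since $e^{Au}B+e^{-Au}B=2B\cos u\Lambda$,
$$e^{A(T-\tau)}B\xi=2e^{A(T-\tau-u)}B\cos(u\Lambda)\xi-e^{A(T-\tau-2u)}B\xi .$$
Average over a short interval of values of $u$ with $|u|\le r$ and $\tau+2u\in[0,T]$. This shows that an impulse from $K_0$ has the same terminal effect as a force in $L^\infty(0,T;K)$.

Let $\overline\Omega$ be a smooth compact connected Riemannian manifold whose geodesics have no contact of infinite order with the boundary, and let $\omega$ be open in $\overline\Omega$. The geometric control condition says that every generalised geodesic of unit speed meets $\omega$ during $(0,T)$. It holds if and only if the Dirichlet wave equation is exactly controllable in time $T$ by $L^2$ forces supported in some compact subset of $\omega$ [2, 5]. Hence *it holds if and only if there is a compact subset of $\omega$ such that any two states of finite energy can be joined in time $T$ by finitely many impulses supported in that subset.*

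The order $T/r$ of the number of impulses is best possible. Take $\Omega=(0,1)$, $T=2$, $K_0=L^2(0,\varepsilon)$ and $K=L^2(0,r+\varepsilon)$, with $r+\varepsilon<1$. After odd $2$-periodic extension, $y_t+y_x$ is transported, and each impulse changes it on a set of measure at most $2(r+\varepsilon)$ per period. So some targets need at least $1/(r+\varepsilon)$ impulses.

REMARK 2.6. Condition (H4) holds on flat tori and for the Dirichlet Laplacian on intervals and boxes, by the explicit form of the spectrum. In dimension at least two it also follows from the two-term Weyl law, which holds on smooth compact manifolds whose periodic billiard trajectories have measure zero [9]. For (2.2) with fixed end points, the proof in [15] needs bounded impulses at the optimal instants to fill a ball in a closed subspace of finite codimension. Theorem 2.2 excludes this in all these cases.

Some spectral condition is needed. For a unit string with one fixed and one free end, $|\sin\lambda|=1$ on the spectrum. If (H2) and (H3) hold and $T\ge1$, then (2.5) gives $\mathcal R_K(E)=X$ for every fine set containing $0$ and $1$.

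REMARK 2.7. Let $\Omega\subset\mathbb R^3$ be smooth and bounded, with Dirichlet conditions. Then (H5) holds for $F(y)=f(y)$ whenever $f\in C^2(\mathbb R)$ and $|f''(u)|\le C(1+|u|^\gamma)$ with $0\le\gamma<3$. To see this, assume without loss that $\gamma>1$, and take
$$Y=C([0,T];H^1)\cap L^4(0,T;L^{12}(\Omega)).$$
Free waves satisfy $\|w_0\|_{L^4L^{12}}\le C|x_0|_X$ by [4]. With the continuity of translations in $L^4$, this gives (i). The map $y\mapsto f'(y)$ is $C^1$ from $L^4L^{12}$ to $L^{4/(\gamma+1)}L^{12/(\gamma+1)}$. Since $\nabla f(y)=f'(y)\nabla y$, the inequalities of Hölder and Poincaré show that $F$ is $C^1$ into $L^{4/(\gamma+1)}(0,T;W^{1,\kappa}(\Omega))$, where $1/\kappa=1/2+(\gamma+1)/12$. Now $W^{1,\kappa}(\Omega)\subset H^\sigma$ for $\sigma=(3-\gamma)/4<1/2$, which gives (ii). On a time interval of length $h$, the norm of $F'(y)$ as a map into $L^1H^\sigma$ is $O(h^\sigma)$. Solving on successive short intervals gives (iii).

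As an application, consider $y_{tt}-\Delta y+y^3=\mu$. Suppose that $\Omega$ is also as in Remark 2.5 and that $\omega$ satisfies the geometric control condition in some time. By [10] and time reversal, every state of finite energy can be steered to zero, and reached from zero, by an $L^1L^2$ force supported in a fixed compact subset of $\omega$. Join two such trajectories by a sufficiently long rest at zero. The linearised equation is well posed in both time directions and is the free equation during the rest, so it is exactly controllable. By Theorem 2.3, *any two states of finite energy of this cubic equation can be joined, in a sufficiently long time, by finitely many impulses supported in $\omega$.*

REMARK 2.8. The costate in Theorem 2.4 cannot in general be taken in the dual of the energy space. Assume also (H4). Take $F=0$, $J_0=0$, $\ell=1+|\xi|^2$, $x_0=0$, and $E_0$ fine and $s$-nonresonant. The range of $\Gamma\colon K^{E_0}\to X$ contains $X^s$ and is not $X$, so it is dense and not closed. Hence we can choose $\bar\mu\in(\ker\Gamma)^\perp$ outside the range of $\Gamma^*$, with $\sum|\bar\xi_j|^2<1$. This control is optimal for $x_1=\Gamma\bar\mu$, since a further instant costs at least $1$. For a terminal multiplier $\zeta\in X^*$, (2.11) reads $\Gamma^*\zeta+2\psi^0\bar\mu=0$. This forces $\psi^0=0$ and $\zeta=0$.

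Theorem 2.4 concerns the impulse vectors only. We do not obtain counterparts of the conditions on the optimal instants in [15].

## 3. Proof of the controllability theorems

We prove Theorems 2.1 and 2.2 through a sequence of lemmas. For $\zeta=(\zeta_0,\zeta_1)\in X^*=H^{-1}\times H$, put
$$\varphi(t)=S(T-t)\zeta_0+\cos((T-t)\Lambda)\zeta_1,\qquad \|\varphi\|=|\zeta|_{X^*},$$
so that
$$\langle\varphi(t),\xi\rangle=\zeta\big(e^{A(T-t)}B\xi\big). \tag{3.1}$$
These functions form the space $\mathcal W$ of all solutions of $\varphi''+L\varphi=0$ in $C(\mathbb R;H)\cap C^1(\mathbb R;H^{-1})$. This space is invariant under translations and reflections of time. On each bounded interval $|\varphi(t)|\le C\|\varphi\|$, and
$$\varphi(\tau+t)+\varphi(\tau-t)=2\cos(t\Lambda)\varphi(\tau). \tag{3.2}$$

Let $P_0$ and $P$ be the orthogonal projections onto $K_0$ and $K$. By (H3) and the open mapping theorem, each $z\in X$ equals $\Gamma g$ for a $K_0$-valued force with $\|g\|_{L^1}\le C|z|_X$. Thus (3.1) gives
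$$\|\varphi\|\le C\max_{0\le t\le T}|P_0\varphi(t)|,\qquad\varphi\in\mathcal W. \tag{3.3}$$
Taking adjoints in (2.1) gives $P_0\cos t\Lambda=P_0\cos(t\Lambda)P$ for $|t|\le r$. Hence, by (3.2),
$$|P_0\varphi(\tau+t)+P_0\varphi(\tau-t)|\le2|P\varphi(\tau)|,\qquad|t|\le r. \tag{3.4}$$

We say that $w\colon\mathbb R\to H$ has *period $\alpha>0$ up to $\varepsilon$* on an interval if $|w(t+\alpha)-w(t)|\le\varepsilon$ whenever $t$ and $t+\alpha$ lie in that interval. The first lemma is a quantitative form of the overlap argument for periods in [7].

**Lemma 3.1.** *Let $a\le a'$, $b\le b'$ and $b-a'\ge\alpha+\beta$. Suppose that $w$ has period $\alpha$ on $[a,b]$ and period $\beta$ on $[a',b']$, both up to $\varepsilon$. Then $w$ has period $\alpha$ on $[a,b']$ up to $(3+2(b'-b)/\beta)\varepsilon$.*

PROOF: Only the case $b<t+\alpha\le b'$ needs attention. Let $k\ge1$ be the least integer with $t+\alpha-k\beta\le b$. Then $k\le1+(b'-b)/\beta$ and $t-k\beta>b-\alpha-\beta\ge a'$. So the points $t-i\beta$ and $t+\alpha-i\beta$, $0\le i\le k$, lie in $[a',b']$, and for $i=k$ they also lie in $[a,b]$. It follows that $|w(t+\alpha)-w(t)|\le(2k+1)\varepsilon$. ∎

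The next estimate is the heart of the proof. It bounds a whole snapshot of a wave by finitely many localised ones, at all frequencies.

**Lemma 3.2.** *Let (H1)–(H3) hold and let $t_0,\dots,t_n\in[0,T]$ satisfy (a) or (b). There is a constant $C$ such that*
$$|\varphi(\tau)|\le C\Big(|P\varphi(\tau)|+\max_{0\le j\le n}|P\varphi(t_j)|\Big),\qquad\varphi\in\mathcal W,\ \tau\in[0,T]. \tag{3.5}$$

PROOF: Denote the bracket in (3.5) by $\varepsilon$. Put $w=P_0\varphi$, $h_j=t_j-t_{j-1}$ and $h=h_1$. The constants below do not depend on $\varphi$ or $\tau$.

First, $w$ has period $2h_j$ up to $4\varepsilon$ on $I_j=[t_{j-1}-r,t_j+r]$. Indeed, if $t$ and $t+2h_j$ lie in $I_j$, then $t-t_{j-1}\in[-r,r-h_j]$. The reflected point $t'=2t_{j-1}-t$ satisfies $t'-t_j\in[-r,r-h_j]$ and $2t_j-t'=t+2h_j$. Applying (3.4) at $t_{j-1}$ and at $t_j$, we get
$$|w(t)+w(t')|\le2\varepsilon,\qquad|w(t')+w(t+2h_j)|\le2\varepsilon,$$
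which proves the assertion.

Next, $w$ has period $2h$ up to $C\varepsilon$ on $[t_0-r,t_n+r]$. In case (a), the intervals $I_1\cup\dots\cup I_j$ and $I_{j+1}$ overlap in length $2r\ge2h+2h_{j+1}$, so we can apply Lemma 3.1 repeatedly. In case (b), the intervals $[t_{j-1}-r,t_{j-1}+r-h]$ of values of $t$ treated above have length $2r-h\ge h$. They therefore cover $[t_0-r,t_n+r-2h]$, as required.

In both cases $[t_0-r,t_n+r]\supset[-h,T+h]$. Thus the element $\chi(t)=\varphi(t+h)-\varphi(t-h)$ of $\mathcal W$ satisfies $|P_0\chi|\le C\varepsilon$ on $[0,T]$. By (3.3), $\|\chi\|\le C\varepsilon$. Consequently, for every $R>0$,
$$|\varphi(t+2h)-\varphi(t)|\le C_R\,\varepsilon,\qquad|t|\le R. \tag{3.6}$$

Finally, consider $v(t)=\varphi(\tau+t)+\varphi(\tau-t)$, which belongs to $\mathcal W$. By (3.4), $|P_0v(t)|\le2\varepsilon$ for $|t|\le h$. Each $t\in[0,T]$ can be written as $t'+2kh$, with $|t'|\le h$ and an integer $0\le k\le1+T/(2h)$. By (3.6), $|v(t)-v(t')|\le C\varepsilon$. Hence $|P_0v|\le C\varepsilon$ on $[0,T]$, and a second use of (3.3) gives $\|v\|\le C\varepsilon$. Since $v(0)=2\varphi(\tau)$, (3.5) follows. ∎

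**Lemma 3.3.** *In the setting of Lemma 3.2, let $E\subset[0,T]$ be a finite set containing $t_0,\dots,t_n$. For every $H$-valued impulse control $\mu$ on $E$, there is a $K$-valued impulse control $\tilde\mu$ on $E$ such that*
$$\Gamma\tilde\mu=\Gamma\mu,\qquad\|\tilde\mu\|\le C\|\mu\|.$$
*The constant does not depend on $\mu$ or on the points of $E$ other than the $t_j$.*

PROOF: Write $\mu=\sum_{\tau\in E}\xi_\tau\delta_\tau$. By (3.1) and (3.5),
$$|\zeta(\Gamma\mu)|=\Big|\sum_{\tau\in E}\langle\varphi(\tau),\xi_\tau\rangle\Big|\le C\|\mu\|\max_{\tau\in E}|P\varphi(\tau)|.$$
So $(P\varphi(\tau))_{\tau\in E}\mapsto\zeta(\Gamma\mu)$ is a well defined functional of norm at most $C\|\mu\|$ on a subspace of $K^E$ with the maximum norm. A Hahn–Banach extension is represented by vectors $\tilde\xi_\tau\in K$ with $\sum|\tilde\xi_\tau|\le C\|\mu\|$. The corresponding control satisfies $\zeta(\Gamma\tilde\mu)=\zeta(\Gamma\mu)$ for every $\zeta\in X^*$. ∎

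Unrestricted impulses can be described by the spectral theorem.

**Lemma 3.4.** *Let (H1) hold, let $E\subset[0,T]$ be finite and let $\tau_*\in E$. Then*
$$z\in\mathcal R_H(E)\iff p_z\in\rho_E(\Lambda)H\iff\int\rho_E^{-2}\,d\nu_{p_z}<\infty .$$
*In that case $z=\Gamma\mu$ for an $H$-valued impulse control on $E$ with*
$$\|\mu\|^2\le C\Big(|z|_X^2+\int\rho_E^{-2}\,d\nu_{p_z}\Big), \tag{3.7}$$
*where $C$ depends only on $T$ and the number of points of $E$.*

PROOF: Write $e^{A(\tau_*-T)}z=(p_z,q_z)$. The equation $\Gamma\mu=z$ means that
$$\sum_{\tau\ne\tau_*}S(\tau_*-\tau)\xi_\tau=p_z,\qquad\xi_{\tau_*}+\sum_{\tau\ne\tau_*}\cos((\tau_*-\tau)\Lambda)\xi_\tau=q_z .$$
The second equation only determines $\xi_{\tau_*}$. Put $b_\tau(\lambda)=\lambda^{-1}\sin((\tau_*-\tau)\lambda)/\rho_E(\lambda)$, with $b_\tau=0$ where $\rho_E=0$. Then $|b_\tau|\le1$, and
$$S(\tau_*-\tau)=\rho_E(\Lambda)b_\tau(\Lambda),\qquad\sum_\tau S(\tau_*-\tau)b_\tau(\Lambda)=\rho_E(\Lambda).$$
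Thus the first equation is solvable exactly when $p_z=\rho_E(\Lambda)v$ for some $v\in H$, and then $\xi_\tau=b_\tau(\Lambda)v$ is a solution. Such a $v$ exists exactly when the integral is finite, and the integral is the least value of $|v|^2$. This also gives (3.7). ∎

COMPLETION OF THE PROOF OF THEOREM 2.1: Part (i) follows from Lemmas 3.3 and 3.4. For part (ii), fix $\tau_*\in E$. We claim that
$$\int_{[0,T]^3}\frac{\lambda^2\,d\theta}{\sum_{i=1}^3\sin^2((\theta_i-\tau_*)\lambda)}\le C(1+\lambda^2),\qquad\lambda\ge0. \tag{3.8}$$
If $\lambda T\le1$, the integral is at most $4\int_{[-T,T]^3}|u|^{-2}du$. If $\lambda T>1$, substitute $u_i=\lambda(\theta_i-\tau_*)$ and cover the resulting cube by at most $(2\lambda T)^3$ cubes of side $\pi$. The integral is then at most
$$8T^3\lambda^2\int_{[0,\pi]^3}\frac{du}{\sin^2u_1+\sin^2u_2+\sin^2u_3}.$$
Both bounds are finite because $|u|^{-2}$ is locally integrable in $\mathbb R^3$. This proves (3.8).

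Put $E_\theta=E\cup\{\theta_1,\theta_2,\theta_3\}$. For almost every $\theta$, the three new instants are distinct and lie outside $E$. By (3.8) and Tonelli's theorem,
$$\int_{[0,T]^3}\Big(\int\rho_{E_\theta}^{-2}\,d\nu_{p_z}\Big)d\theta\le C|p_z|_1^2\le C|z|_X^2 .$$
So the inner integral is finite for almost every $\theta$, and it is at most $2CT^{-3}|z|_X^2$ on a set of measure at least $T^3/2$. Lemmas 3.4 and 3.3, whose constants are independent of $\theta$, now give (ii). For the last assertion, take $z=x_1-e^{AT}x_0$ and the $n+1$ instants in (b) with $n=\lceil T/r\rceil$. ∎

We turn to Theorem 2.2. We may assume that $E$ is nonempty, and we fix $\tau_*\in E$. For $\theta\in[0,T]^2$ and $p\in H^1$, set
$$D_\theta(\lambda)=\rho_E(\lambda)^2+\sum_{i=1}^2\lambda^{-2}\sin^2((\theta_i-\tau_*)\lambda),\qquad \mathcal I(\theta,p)=\int D_\theta^{-1}\,d\nu_p .$$

**Lemma 3.5.** *Let (H1) and (H4) hold. For all $M,R\ge1$ there is $p\in H^1$, with $|p|_1=1$ and with $\nu_p$ supported in a compact subset of $(R,\infty)$, such that*
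$$\mathcal I(\theta,p)\ge M\quad\forall\theta\in[0,T]^2,\qquad(1+\lambda^2)\rho_E(\lambda)^2\le1/M\quad\text{on }\operatorname{supp}\nu_p. \tag{3.9}$$

PROOF: Let $N$ be a large integer. By Dirichlet's approximation theorem, there are arbitrarily large integers $l$ with
$$\operatorname{dist}\big(al(\tau-\tau_*)/\pi,\mathbb Z\big)\le N^{-2},\qquad\tau\in E.$$
By (H4), for large such $l$ the intervals $\Delta_n=(aln-1/N,aln+1/N)$, $1\le n\le N$, all meet the spectrum. We may also assume that they are disjoint and lie in $(R+1,\infty)$. Choose $e_n$ in the spectral subspace of $\Delta_n$ with $|e_n|_1=1$, and put $p=N^{-1/2}\sum_ne_n$.

On $\Delta_n$ we have $|\sin((\tau-\tau_*)\lambda)|\le(\pi+T)/N$ for $\tau\in E$. This gives the second inequality in (3.9) when $N$ is large.

Given $\theta$, put $\alpha_i=al(\theta_i-\tau_*)/\pi$ and $d_n=\max_i\operatorname{dist}(n\alpha_i,\mathbb Z)$. On $\Delta_n$ we have $|\sin((\theta_i-\tau_*)\lambda)|\le\pi d_n+T/N$. Therefore
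$$\mathcal I(\theta,p)\ge\frac cN\sum_{n=1}^N\min(d_n^{-2},N^2), \tag{3.10}$$
where $c>0$ depends only on $E$ and $T$.

Let $k$ be an integer with $1\le k\le k_0=\lfloor\sqrt{N/2}\rfloor$. Divide $\mathbb R^2/\mathbb Z^2$ into $k^2$ equal squares. One of them contains $n(\alpha_1,\alpha_2)$ for at least $(N+1)/k^2$ indices $n\in\{0,\dots,N\}$. Subtracting the least of these indices from the others, we obtain
$$\#\{1\le n\le N\mid d_n\le1/k\}\ge\frac{N+1}{k^2}-1\ge\frac N{2k^2}.$$
For each $n$, the sum of the integers $k\le k_0$ with $d_n\le1/k$ is at most $\min(d_n^{-2},N^2)$. Hence (3.10) gives
$$\mathcal I(\theta,p)\ge\frac cN\sum_{k=1}^{k_0}k\,\frac N{2k^2}\ge\frac c2\log k_0 .$$
This exceeds $M$ for large $N$, uniformly in $\theta$. ∎

COMPLETION OF THE PROOF OF THEOREM 2.2: The function $\mathcal I$ is the supremum over $\eta>0$ of the continuous functions $\langle(D_\theta(\Lambda)+\eta)^{-1}p,p\rangle$. So it is lower semicontinuous, and by compactness of $[0,T]^2$ the sets
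$$Z_k=\{p\in H^1\mid \mathcal I(\theta,p)\le k\text{ for some }\theta\}$$
are closed. Suppose that $Z_k$ has an interior point. Then it contains a closed ball of some radius $\delta>0$ whose centre $p_0$ has spectral support in some interval $[0,R]$, $R\ge1$. Take $p$ from Lemma 3.5 with $M>k/\delta^2$. The two spectral supports are disjoint, so
$$\mathcal I(\theta,p_0+\delta p)\ge\delta^2\mathcal I(\theta,p)>k$$
for every $\theta$. This is a contradiction, and thus $\bigcup_kZ_k$ is of the first category in $H^1$.

By Lemma 3.4, every $z$ in the union in Theorem 2.2 has $p_z\in\bigcup_kZ_k$. The map $z\mapsto p_z$ is continuous and open from $X$ onto $H^1$, so that union is of the first category.

By Lemma 3.4 again, the codimension of $\mathcal R_H(E)$ equals that of the range of the bounded self-adjoint operator $(1+L)^{1/2}\rho_E(\Lambda)$ on $H$. If it were finite, this operator would be Fredholm. But the second inequality in (3.9) gives unit vectors with disjoint spectral supports whose images tend to zero. This is impossible for a Fredholm operator. ∎

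## 4. Proof of the results for semilinear systems

Throughout this section, (H1)–(H3) and (H5) hold. The implicit function theorem cannot be applied directly in $X$, because impulses at fixed instants need not reach a closed subspace. We first show that they can reach all slightly smoother states.

**Lemma 4.1.** *Let $E$ be fine, let $s>0$, and let $k$ be an integer with $(k-1)s>1$. For almost every $\theta\in[0,T]^k$, the set $E\cup\{\theta_1,\dots,\theta_k\}$ is $s$-nonresonant.*

*If $s\ge0$ and $E'$ is fine and $s$-nonresonant, then there is a bounded linear map $Q_0\colon X^s\to K^{E'}$ with $\Gamma Q_0=I$.*

PROOF: Put $u_i=\theta_i-\tau_*$. For an integer $l\ge1$, consider the set of $\theta$ such that $\max_i|\sin u_i\lambda|\le2^{-ls}$ for some $\lambda\in[2^l,2^{l+1}]$. Take a net of spacing at most $2^{-ls}$ in this interval, with $O(2^{l(1+s)})$ points. For each such $\theta$, some point $\lambda'$ of the net satisfies $\max_i|\sin u_i\lambda'|\le(1+T)2^{-ls}$. For fixed $\lambda'\ge1$, this holds on a set of measure $O(2^{-lsk})$.

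The set under consideration therefore has measure $O(2^{l(1+s-sk)})$, which is summable in $l$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\max_i|\sin u_i\lambda|\ge\lambda^{-s}$ for all large $\lambda$. Also, $u_1/u_2$ is irrational for almost every $\theta$, and then (2.4) is continuous and positive on $[0,\infty)$ for the enlarged set. This proves (2.9).

By (2.9) and (2.5), $X^s\subset\mathcal R_K(E')$. Let $Q_0z$ be the preimage of $z$ that is orthogonal to $\ker\Gamma$ in the Hilbert space $K^{E'}$. This map is linear, and it is bounded by the closed graph theorem. ∎

Next, we replace a force by impulses without changing its linear terminal effect.

**Lemma 4.2.** *For each $g\in L^1(0,T;K)$, there are impulse controls $\mu_n$ such that*
$$\Gamma\mu_n=\Gamma g,\qquad W\mu_n\to Wg\ \text{ in }Y,\qquad\limsup_{n\to\infty}\|\mu_n\|\le\|g\|_{L^1}.$$

PROOF: Put
$$\Pi_ng=\sum_{j=1}^n\Big(\int_{(j-1)T/n}^{jT/n}g(t)\,dt\Big)\delta_{jT/n}.$$
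Then $\|\Pi_ng\|\le\|g\|_{L^1}$. Suppose first that $g$ is a scalar function times a fixed vector $\xi$. The maps $t\mapsto\Gamma(\xi\delta_t)$ and $t\mapsto W(\xi\delta_t)$ are uniformly continuous, so $\Gamma\Pi_ng\to\Gamma g$ in $X$ and $W\Pi_ng\to Wg$ in $Y$. By linearity, density and uniform boundedness, the same holds for every $g$.

Theorem 2.1(ii) gives impulse controls $\mu_n'$ with $\Gamma\mu_n'=\Gamma g-\Gamma\Pi_ng$ and $\|\mu_n'\|\to0$. Take $\mu_n=\Pi_ng+\mu_n'$. ∎

Let $\bar y$ be the trajectory in Theorem 2.3 or in Theorem 2.4, and put $\bar w=\bar y-WF(\bar y)$. By (H5) and the inverse function theorem, the equation $y=w+WF(y)$ has a $C^1$ solution $y(w)$ for $w$ near $\bar w$ in $Y$, with $y(\bar w)=\bar y$. The map
$$\mathcal N(w)=\Gamma F(y(w))$$
is $C^1$ with values in $X^\sigma$. The terminal state of the linearised equation, for an impulse control or a force $\eta$, is
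$$\mathcal L\eta=\Gamma\eta+\mathcal N'(\bar w)W\eta=\Gamma\eta+\Gamma F'(\bar y)v,\qquad v=(I-WF'(\bar y))^{-1}W\eta. \tag{4.1}$$

**Lemma 4.3.** *Under the assumptions of Theorem 2.3, let $s=\sigma/2$. There are a finite set $E_1$ and a bounded linear map $Q\colon X^s\to K^{E_1}$ with $\mathcal LQ=I$. Moreover, $\Gamma Q$ is bounded from $X^s$ to $X^s$.*

PROOF: Take $E'$ and $Q_0$ from Lemma 4.1. The embedding $X^\sigma\subset X^s$ is compact, so $\mathcal LQ_0=I+\mathcal N'(\bar w)WQ_0$ is a compact perturbation of the identity on $X^s$. Its range $X_1$ is closed and has finite codimension.

Let $X_2$ consist of the elements of $X^s$ that equal $\mathcal L\mu$ for some impulse control $\mu$, with any instants. This subspace contains $X_1$, so it is closed. Given $z\in X^s$, write $z=\mathcal Lg$ with $g\in L^1(0,T;K)$, and take $\mu_n$ from Lemma 4.2. The linear terms cancel exactly, so that
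$$\mathcal L\mu_n-z=\mathcal N'(\bar w)(W\mu_n-Wg)\to0\quad\text{in }X^\sigma .$$
Thus $\mathcal L\mu_n\in X_2$, and $X_2=X^s$.

On $X_1$, define $Q$ by composing $Q_0$ with a bounded right inverse of $\mathcal LQ_0\colon X^s\to X_1$. On a finite dimensional complement, define it by choosing impulse controls that reach the vectors of a basis. Only finitely many instants are used. Finally, $\Gamma Q=I-\mathcal N'(\bar w)WQ$ is bounded on $X^s$. ∎

COMPLETION OF THE PROOF OF THEOREM 2.3: Here $\bar w=w_0+W\bar g$ and $x_1=e^{AT}x_0+\Gamma\bar g+\mathcal N(\bar w)$. By Lemma 4.3,
$$\Psi(w,z)=\Gamma Qz+\mathcal N(w+WQz)-\mathcal N(\bar w)$$
is a $C^1$ map from a neighbourhood of $(\bar w,0)$ in $Y\times X^s$ to $X^s$. It vanishes at $(\bar w,0)$, and its derivative in $z$ there is $\mathcal LQ=I$. So there is a continuous map $z(w)$, defined near $\bar w$, with $z(\bar w)=0$ and $\Psi(w,z(w))=0$.

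Take $\mu_n$ from Lemma 4.2 for $\bar g$. For $b\in X$, Theorem 2.1(ii) gives a control $\mu^b$, on $E'$ and three more instants, with $\Gamma\mu^b=b$ and $\|\mu^b\|\le C|b|_X$. Put
$$w=w_0+W(\mu_n+\mu^b),\qquad\mu=\mu_n+\mu^b+Qz(w),\qquad y=y(w+WQz(w)).$$
As $n\to\infty$ and $b\to0$, we have $w\to\bar w$. We can therefore fix $n$ so that, for all small $b$, these objects are defined and (2.8) holds. The function $y$ is a trajectory for $\mu$, and its terminal state is
$$e^{AT}x_0+\Gamma\bar g+b+\Gamma Qz(w)+\mathcal N(w+WQz(w))=x_1+b .$$
Take for $E$ the union of $E'$, $E_1$ and the instants of $\mu_n$. ∎

COMPLETION OF THE PROOF OF THEOREM 2.4: Keep the optimal instants $\bar E=\{\bar\tau_1,\dots,\bar\tau_m\}$ fixed, and identify controls on $\bar E$ with elements of $K^m$. Give $Z=\mathcal R_K(\bar E)$ the Hilbert norm of $K^m/\ker\Gamma$. By Lemma 4.1, $X^s$ is continuously embedded in $Z$, so $X^\sigma$ is compactly embedded in $Z$. By Lemma 3.3, $\Gamma$ is bounded from $H^m$ onto $Z$. In particular, $\Gamma((H^s)^m)$ is dense in $Z$.

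The map
$$\Phi(\mu)=\Gamma\mu+\mathcal N(w_0+W\mu)$$
is $C^1$ from a neighbourhood of $\bar\mu$ in $K^m$ to $Z$. The control $\bar\mu$ minimises $J(y(w_0+W\mu),\mu)$ subject to $\Phi(\mu)=\Phi(\bar\mu)$. The derivative $\Phi'(\bar\mu)=\mathcal L$ is a surjection plus a compact operator, so its range is closed in $Z$.

If this range is not $Z$, choose a nonzero $\zeta\in Z^*$ that annihilates it, and put $\psi^0=0$. Otherwise, the Lagrange multiplier rule gives $\zeta\in Z^*$ with $\psi^0=-1$. In either case $(\psi^0,\zeta)\ne0$, and for all $\eta\in K^m$, with $v$ as in (4.1),
$$\psi^0\Big[J_0'(\bar y)v+\sum_j\langle\ell_\xi(\bar\tau_j,\bar\xi_j),\eta_j\rangle\Big]+\zeta(\Gamma\eta)+\zeta(\Gamma F'(\bar y)v)=0. \tag{4.2}$$

The restriction of $\zeta$ to $X^s$ defines, by (3.1) with $\xi\in H^s$, a free wave $\varphi$ of the stated regularity. For $g\in L^1(0,T;H^s)$ we have $\zeta(\Gamma g)=\int_0^T\langle\varphi,g\rangle\,dt$. Since $\zeta\circ\Gamma$ is bounded on $H^m$, we also have $\varphi(\bar\tau_j)\in H$ and
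$$\zeta(\Gamma\eta)=\sum_j\langle\varphi(\bar\tau_j),\eta_j\rangle,\qquad\eta\in H^m. \tag{4.3}$$

Define $q\in Y^*$ and $\psi$ by
$$q=\big[F'(\bar y)^*\varphi+\psi^0J_0'(\bar y)\big]\circ(I-WF'(\bar y))^{-1},\qquad\psi=\varphi+W^*q.$$
Then $\psi(\bar\tau_j)\in H$. Since $q(Wg)=\int_0^T\langle W^*q,g\rangle\,dt$ for $g\in L^1(0,T;H)$, we get $q=F'(\bar y)^*\psi+\psi^0J_0'(\bar y)$. This is (2.10). The terms of (4.2) that contain $v$ add up to
$$q(W\eta)=\sum_j\langle W^*q(\bar\tau_j),\eta_j\rangle .$$
Together with (4.3), this turns (4.2) into (2.11). Finally, if $\psi^0=0$ and $\psi=0$, then (2.10) gives $\varphi=0$, and (4.3) gives $\zeta=0$. Hence $(\psi^0,\psi)\ne0$. ∎

## References

[1] K. Ammari and M. Sini, 'Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors', arXiv:2611.33568 (2026).

[2] C. Bardos, G. Lebeau and J. Rauch, 'Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary', *SIAM J. Control Optim.* **30** (1992), 1024–1065.

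[3] A. Ben Aissa and W. Zouhair, 'Qualitative properties for the 1-D impulsive wave equation: controllability and observability', arXiv:2106.02868 (2021).

[4] M.D. Blair, H.F. Smith and C.D. Sogge, 'Strichartz estimates for the wave equation on manifolds with boundary', *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26** (2009), 1817–1829.

[5] N. Burq and P. Gérard, 'Condition nécessaire et suffisante pour la contrôlabilité exacte des ondes', *C. R. Acad. Sci. Paris Sér. I Math.* **325** (1997), 749–752.

[6] S. Ervedoza, C. Zheng and E. Zuazua, 'On the observability of time-discrete conservative linear systems', *J. Funct. Anal.* **254** (2008), 3037–3078.

[7] N.J. Fine and H.S. Wilf, 'Uniqueness theorems for periodic functions', *Proc. Amer. Math. Soc.* **16** (1965), 109–114.

[8] F. Gonzalez, J. Wang, T. Kakehi and J. Christensen, 'The snapshot problem for the wave equation', arXiv:2308.12208 (2023).

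[9] V.Ya. Ivrii, 'Second term of the spectral asymptotic expansion of the Laplace–Beltrami operator on manifolds with boundary', *Funct. Anal. Appl.* **14** (1980), 98–106.

[10] R. Joly and C. Laurent, 'Stabilization for the semilinear wave equation with geometric control condition', *Anal. PDE* **6** (2013), 1089–1119.

[11] A.Y. Khapalov, 'Exact controllability of second-order hyperbolic equations with impulse controls', *Appl. Anal.* **63** (1996), 223–238.

[12] X. Liu, Q. Lü and X. Zhang, 'Finite codimensional controllability and optimal control problems with endpoint state constraints', *J. Math. Pures Appl.* **138** (2020), 164–203.

[13] G.H. Meisters and W.M. Schmidt, 'Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$', *J. Funct. Anal.* **11** (1972), 407–424.

[14] G. Wang, M. Wang and Y. Zhang, 'Observability and unique continuation inequalities for the Schrödinger equation', *J. Eur. Math. Soc.* **21** (2019), 3513–3572.

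[15] J. Yong and P. Zhang, 'Necessary conditions of optimal impulse controls for distributed parameter systems', *Bull. Austral. Math. Soc.* **45** (1992), 305–326.
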